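\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\clr}{clr}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Model-Free Torque Control within Joint Position and Velocity Limits, with Asymptotically Optimal Accuracy under Fast Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A digital controller holds its torque between samples, while the joint limits of a robot must be respected at every instant.
This paper treats fully actuated manipulators with unknown Lipschitz dynamics, bounded convex position and velocity limits that allow rest, and no prescribed torque limit.
We construct a controller that measures only position samples, with noise $O(h^{2+\gamma})$ for a sampling period $h$ and some $\gamma>0$.
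From any state strictly inside the limits, and for all sufficiently small $h$, it respects the limits at all times with a torque bounded independently of $h$.
If the desired trajectory has acceleration at most $A$ and stays at least $(2A+1)h$ away from the limits, the ultimate position and velocity errors are at most $Ah^2$ and $2Ah$ to leading order.
With a preview of $3h/2$, they are at most $Ah^2/8$ and $Ah/2$.
No deterministic controller has smaller worst-case constants, even with the exact model and state.
For the constant $2$, this comparison is among controllers with position error $o(h)$.
A decreasing sampling period, or a continuous-time variant that measures the velocity, gives exponential convergence to every feasible trajectory of bounded acceleration.
\end{abstract}

\section{Introduction}

Trajectory tracking for a fully actuated manipulator is well understood when its joints move freely and its torque varies continuously.
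A real robot has limits on its joint positions and velocities, its torque is updated at sampling instants, and its model is uncertain.
In this paper, we determine how accurately such a robot can track under fast sampling, and we give a controller that attains this accuracy within the limits.

One way to enforce the limits is to parametrize the feasible states by unconstrained variables.
This was done for position limits in \cite{charbonneau}, and for position and velocity limits by Pasandi and Pucci \cite{pasandi}, whose stability theorem is our starting point.
That theorem needs the exact model, the full state and a continuously updated torque.
It also assumes that an auxiliary signal is well defined, which is guaranteed only near the desired trajectory.
Its authors observe violations of the velocity limits under sampling and leave the discrete implementation as future work.
Related transformations remove feasibility conditions and allow uncertain dynamics \cite{zhao}, but again in continuous time.

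Viability bounds \cite{delprete} and control barrier functions \cite{cortez} can account for sampling.
They also handle actuation limits, which we do not impose.
However, they rely on a model, and their guarantees concern safety rather than the best attainable accuracy.

Funnel and prescribed performance controllers need no model \cite{ilchmann,karayiannidis}.
In continuous time, they can achieve asymptotic tracking \cite{lee,verginis} or dispense with velocity measurements \cite{paul,gkesoulis}.
Sampled versions are given in \cite{lanza,lanza2}, and unknown dynamics are estimated from fast samples in \cite{tabuada,ornik}.
These sampled designs give sufficient conditions for a desired performance, and do not identify the smallest possible error.

Accuracy as a function of the sampling period is a classical question in sliding mode control \cite{levant}.
The closest results are those of Seeber and Andritsch \cite{seeber}, who attain the best worst-case error for a perturbed integrator, and of Zapf et al.\ \cite{zapf}, who give a corresponding lower bound for a perturbed double integrator.
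These results concern disturbance rejection for single-input linear plants with a known input gain and no state limits.

This paper improves the theorem of \cite{pasandi} in three steps, for Lipschitz dynamics and bounded convex limits that allow rest.
Theorem~\ref{thm:ct} removes the auxiliary hypothesis and the model.
It gives exponential convergence from every state inside the limits, with a controller that is initialized from that state.
Theorem~\ref{thm:sd}, the main result, also removes the velocity measurement and the continuous update, provided that the sampling is fast enough and the position noise is small enough.
Theorem~\ref{thm:lb} shows that its accuracy, for desired trajectories that keep clear of the limits, is optimal including the leading constant.
Thus, to leading order, the unknown model and the missing velocity sensor cost no worst-case accuracy.
We know of no earlier sampled controller for unknown manipulators with this property.

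Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the problem.
Section~\ref{sec:arch} presents the controllers and their guarantees, Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:concl} concludes.
All proofs are in the Appendix.

\section{NOTATION}\label{sec:notation}

\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm on $\R^n$ or the induced matrix norm, and $I_n$ is the identity matrix.
\item For a pair $x=(q,v)\in\R^n\times\R^n$, we put $\|x\|=\max(\|q\|,\|v\|)$.
\item The \emph{clearance} $\clr(x)$ is the distance, in this norm, from $x$ to the complement of the convex feasible set $\X$ defined below. It is $1$-Lipschitz, and it is concave on the closure $\overline{\X}$.
\item $S\succeq S'$ means that $S-S'$ is positive semidefinite.
\item Statements on derivatives of Lipschitz functions hold almost everywhere.
\item The letter $c$ denotes a positive constant that may change from line to line. Both $c$ and the constants in $O(\cdot)$ depend only on the \emph{data} $n,\X,q_0,L,A,\gamma,\mu_0$ introduced below. They never depend on the time or the sampling period.
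\end{itemize}

\section{PROBLEM STATEMENT}\label{sec:problem}

Consider a manipulator with joint positions $q\in\R^n$, torques $\tau\in\R^n$ and dynamics
\[
M(q)\ddot q+C(q,\dot q)\dot q+G(q)=\tau+d(t,q,\dot q),
\]
where $M$ is symmetric positive definite and $d$ collects friction and external forces.
With $x=(q,\dot q)$, $B=M^{-1}$ and $f=B(d-C\dot q-G)$, this reads
\begin{equation}\label{eq:plant}
\ddot q=B(q)\tau+f(t,x).
\end{equation}
The feasible set is $\X=\mathcal Q_q\times\mathcal Q_{\dot q}$.
The objective is to keep $x(t)\in\X$ for all $t\ge0$ while tracking $x_d=(q_d,\dot q_d)$.
The initial state is any point of $\X$, and $\mu_0>0$ denotes a lower bound on its clearance.

\begin{assumption}\label{as:1}
The sets $\mathcal Q_q,\mathcal Q_{\dot q}\subset\R^n$ are nonempty, open, bounded and convex, and $0\in\mathcal Q_{\dot q}$.
\end{assumption}

\begin{assumption}\label{as:2}
For $t\ge0$ and $x\in\overline{\X}$, the norms of $M$, $B$ and $f$ are at most $L$, and $B$ and $f$ are $L$-Lipschitz in all their arguments.
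\end{assumption}

\begin{assumption}\label{as:3}
The desired velocity $\dot q_d$ is $A$-Lipschitz, and $x_d(t)\in\overline{\X}$ for all $t\ge0$.
\end{assumption}

Assumption~\ref{as:1} covers the boxes of \cite{pasandi} when every joint may move in both directions.
Assumption~\ref{as:2} holds for every smooth rigid manipulator with a bounded Lipschitz $d$.
Our controllers do not know $B$, $f$ or $L$.
Assumption~\ref{as:3} allows the desired trajectory to touch the limits.

We fix $q_0\in\mathcal Q_q$ and put
\[
\varrho=\clr(q_0,0),\qquad \alpha=\frac{\varrho}{2\operatorname{diam}\mathcal Q_q}.
\]
For sampled control, we choose $h_0>0$ and $\lambda\in[0,\alpha]$, and define
\[
h(t)=h_0e^{-\lambda t},\quad t_0=0,\quad h_k=h(t_k),\quad t_{k+1}=t_k+h_k,\quad m_k=t_k+h_k/2 .
\]
The case $\lambda=0$ is periodic sampling.
In all cases $t_k\to\infty$, because $h$ has a positive lower bound on bounded intervals.
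The torque equals a constant $\tau_k$ on $[t_k,t_{k+1})$.
The only measurements are samples $y_k$ with
\begin{equation}\label{eq:noise}
\|y_k-q(t_k)\|\le Lh_k^{2+\gamma},
\end{equation}
where $\gamma\in(0,1]$ is known.

At time $t_k$, the controller knows $x_d$ up to a time $s_k$.
We treat two cases, and attach two constants to each:
\begin{equation}\label{eq:kappa}
\begin{array}{lll}
\text{without preview:} & s_k=t_k, & (\kappa_0,\kappa_1)=(1,\,2),\\[2pt]
\text{with preview:} & s_k=m_{k+1}\le t_k+\tfrac32h_k,\quad & (\kappa_0,\kappa_1)=(\tfrac18,\,\tfrac12).
\end{array}
\end{equation}

\section{CONTROLLER ARCHITECTURE}\label{sec:arch}

A governor first produces a feasible motion $r$ that leads from the state of the robot towards $q_d$.
In continuous time, a funnel feedback follows $r$.
Under sampling, $r$ is replaced by a spline $p$ with piecewise constant acceleration.
An identification loop then follows $p$ with an error $o(h^2)$, so that the spline alone determines the leading error.

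\subsection{Governor}

Take a time $t_*$, a state $x_*\in\X$, and a number $\varepsilon>0$ with $\varepsilon\ge\|x_*-x_d(t_*)\|$.
Define
\begin{gather*}
\mu=\clr(x_*),\qquad \nu=\min(\mu/4,\varrho/2),\qquad \theta_*=\frac{2\varepsilon}{2\varepsilon+\mu},\\
(b_*,w_*)=x_*+\frac{\mu}{2\varepsilon}\bigl(x_*-x_d(t_*)\bigr),\qquad \omega=\alpha+\frac{4\|w_*\|}{\mu}.
\end{gather*}
For $t\ge t_*$, put $\beta=e^{-\omega(t-t_*)}$ and
\begin{equation}\label{eq:gov}
b=b_*+\frac{1-\beta}{\omega}w_*,\qquad
\theta=\theta_*\exp\Bigl(-\alpha(t-t_*)+\frac{\alpha(1-\beta)}{\omega}\Bigr),\qquad
r=(1-\theta)q_d+\theta b .
\end{equation}
Blending feasible motions convexly is a familiar device in constrained linear tracking and reference governors \cite{blanchini,garone}.
This particular blend has a clearance proportional to $\theta$ even when $x_d$ has none.

\begin{lemma}\label{lem:gov}
Let Assumptions~\ref{as:1} and~\ref{as:3} hold, let $\mu\ge\mu_0/2$, and write $x_r=(r,\dot r)$.
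Then $x_r(t_*)=x_*$, and for $t\ge t_*$,
\begin{gather*}
0<\theta<1,\qquad -\alpha\theta\le\dot\theta\le0,\qquad \theta\le c\,\varepsilon e^{-\alpha(t-t_*)},\\
\clr(x_r)\ge(1-\theta)\clr(x_d)+\nu\theta,\qquad \|x_r-x_d\|\le c\theta,\qquad \|\ddot r\|\le A+c\theta .
\end{gather*}
\end{lemma}

\subsection{Continuous-time control}

Suppose first, as in \cite{pasandi}, that $x$ is measured and $\tau$ is updated continuously.
Start the governor with $t_*=0$ and $x_*=x(0)$, and apply
\begin{equation}\label{eq:ct}
\tau=-\frac{\xi}{1-\|\xi\|^2},\qquad
\xi=\frac{\dot q-\dot r+2\alpha(q-r)}{\rho},\qquad
\rho=\frac{\nu\theta}{2}\min(\alpha,1/3).
\end{equation}
This is a funnel feedback \cite{ilchmann} whose funnel shrinks to zero, as in \cite{lee}.

\begin{theorem}\label{thm:ct}
Let Assumptions~\ref{as:1}--\ref{as:3} hold.
For every $x(0)\in\X$ and every positive $\varepsilon\ge\|x(0)-x_d(0)\|$, the closed loop \eqref{eq:plant}, \eqref{eq:ct} has a unique solution on $[0,\infty)$, and
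\[
x(t)\in\X,\qquad \|\tau(t)\|\le c,\qquad \|x(t)-x_d(t)\|\le c\,\varepsilon e^{-\alpha t}.
\]
\end{theorem}

\begin{remark}
For one joint with both ranges equal to $(-1,1)$, hypothesis T1.4 of \cite{pasandi} reads $(1-q^2)|\dot q_d|<1-q_d^2$.
It fails, for example, at $q=0$, $q_d=0.8$, $\dot q_d=0.5$.
Theorem~\ref{thm:ct} has no such condition.
Unlike the feedback of \cite{pasandi}, however, \eqref{eq:ct} stores the initial state.
Our estimates are in the physical coordinates.
They imply convergence in the transformed coordinates of \cite{pasandi} whenever $\inf_t\clr(x_d(t))>0$.
\end{remark}

\subsection{Sampled control}

The first $K=n+2$ intervals are used for start-up.
The controller has three parts.

\subsubsection{Spline}
Given $r$, define
\[
g_{k+1}=r(s_k)+(m_{k+1}-s_k)\dot r(s_k),\qquad
v_k=\frac{g_k-g_{k-1}}{m_k-m_{k-1}},\qquad
a_k=\frac{v_{k+1}-v_k}{h_k},
\]
and, for $k\ge K$ and $t\in[t_k,t_{k+1}]$,
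\begin{equation}\label{eq:spline}
p(t)=g_k+(t-m_k)v_k+\tfrac12(t-t_k)^2a_k .
\end{equation}
At $t_{k+1}$, both adjacent pieces have the value $g_k+h_kv_{k+1}/2$ and the slope $v_{k+1}$, so $p$ is continuously differentiable.
With preview, $p$ is Schoenberg's quadratic spline approximation of $r$, whose error estimates are classical \cite{deboor}.

\begin{lemma}\label{lem:spline}
Let $h_0$ be small, and let $\dot r$ be $R$-Lipschitz on $[t_{k-2},t_{k+2}]$.
Then $\|a_k\|\le cR$, and on $[t_k,t_{k+1}]$,
\[
\|p-r\|\le(\kappa_0+ch_k)Rh_k^2,\qquad \|\dot p-\dot r\|\le(\kappa_1+ch_k)Rh_k .
\]
\end{lemma}

\subsubsection{Identification}
Put
\[
u_k=\frac{y_k-y_{k-1}}{h_{k-1}},\qquad
z_k=\frac{u_k-u_{k-1}}{m_{k-1}-m_{k-2}},\qquad
\phi_k=\tau_k-\tau_{k-2},\qquad
\eta_k=h_k^{\gamma/3}.
\]
Set $\tau_0=\tau_1=0$, and divide the steps $k\ge2$ into consecutive \emph{epochs} as follows.
In an epoch that starts at step $j$, let $S_k=\sum_{i=j}^{k-1}\phi_i\phi_i^\top$, and let $\ell_k$ be a unit eigenvector for the least eigenvalue of $S_k$.
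Apply
\begin{equation}\label{eq:probe}
\tau_k=\tau_k^\circ\pm\eta_j\ell_k,
\end{equation}
where the nominal torque $\tau_k^\circ$ is defined below.
The sign is that of $\ell_k^\top(\tau_k^\circ-\tau_{k-2})$, and is positive if this number is zero.
Hence $|\ell_k^\top\phi_k|\ge\eta_j$.

The epoch ends at the first instant $t_k$ with $S_k\succeq\eta_j^2I_n$.
At that instant, before computing $\tau_k$, replace the estimate of $B$ by
\begin{equation}\label{eq:ls}
\hat B=2\sum_{i=j}^{k-1}(z_{i+1}-z_i)\phi_i^\top S_k^{-1}.
\end{equation}
Step $k$ then starts the next epoch, with $S_k$ reset to zero.

Learning local dynamics from small input perturbations appears in \cite{ornik}.
Here the nominal torque may jump at every step by much more than the perturbation, and could cancel a pattern fixed in advance.
The choice of direction and sign in \eqref{eq:probe} prevents this.

\subsubsection{Nominal torque}
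For $2\le k<K$, take $\tau_k^\circ=\tau_{k-2}$.
We will see that the first epoch ends at $t_K$.
For $k\ge K$, use the latest $\hat B$ to form
\begin{gather}
\hat f_k=z_k-\tfrac12\hat B(\tau_{k-1}+\tau_{k-2}),\qquad
\hat v_k=u_k+\tfrac12h_{k-1}(\hat B\tau_{k-1}+\hat f_k),\label{eq:obs}\\
\tau_k^\circ=\hat B^{-1}\Bigl(a_k-\hat f_k-\frac{y_k-p(t_k)}{h_k^2}-\frac{3(\hat v_k-v_k)}{2h_k}\Bigr).\label{eq:nom}
\end{gather}
The estimate $\hat f_k$ follows the idea of time delay control \cite{youcef}, and the gains are the deadbeat gains of a sampled double integrator.
The governor is started with
\begin{equation}\label{eq:init}
t_*=t_{K+1},\qquad x_*=(y_K+h_K\hat v_K,\ \hat v_K),\qquad \varepsilon=\|x_*-x_d(t_*)\|+h_0,
\end{equation}
and is extended by $r(t)=y_K+(t-t_K)\hat v_K$ for $t<t_*$.
In both cases of \eqref{eq:kappa}, everything needed for $\tau_k$ is available at $t_k$.

\begin{theorem}\label{thm:sd}
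Let Assumptions~\ref{as:1}--\ref{as:3} and \eqref{eq:noise} hold, and let $\clr(x(0))\ge\mu_0$.
There is $h_*>0$, depending only on the data, such that the following holds for all $h_0\le h_*$ and $\lambda\in[0,\alpha]$.
Write $\Delta=\|x(0)-x_d(0)\|$.

(a) Suppose that $\clr(x_d(t))\ge(2A+1)h(t)$ for all $t\ge0$.
Then the controller \eqref{eq:spline}--\eqref{eq:init} is well defined, and for all $t\ge0$ we have $x(t)\in\X$, $\|\tau(t)\|\le c$, and
\begin{align*}
\|q(t)-q_d(t)\|&\le c(\Delta+h_0)e^{-\alpha t}+\bigl(\kappa_0A+c\,h(t)^{\gamma/3}\bigr)h(t)^2,\\
\|\dot q(t)-\dot q_d(t)\|&\le c(\Delta+h_0)e^{-\alpha t}+\bigl(\kappa_1A+c\,h(t)^{\gamma/3}\bigr)h(t).
\end{align*}

(b) Without any assumption on the clearance of $x_d$, run the same controller with $q_d$ replaced by
\[
q_d^\sigma(t)=(1-\sigma h(t))\,q_d(t)+\sigma h(t)\,q_0,\qquad \sigma=(4A+6)/\varrho .
\]
Then it is well defined, and for all $t\ge0$ we have $x(t)\in\X$, $\|\tau(t)\|\le c$, and
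\[
\|x(t)-x_d(t)\|\le c\,\Delta e^{-\alpha t}+c\,h(t).
\]
\end{theorem}

For $\lambda=0$, the theorem gives limit avoidance, also between samples, at a fixed period.
For $\lambda=\alpha$, it gives exponential convergence with piecewise constant torques.
Every desired trajectory whose clearance has a positive lower bound falls under (a) once $h_0$ is small.
In that case, the controller is built from the limits, the clock and $\gamma$ alone.
In case (b), it also uses $A$.

\begin{remark}
The dependence of $h_*$ on $\mu_0$ cannot be avoided.
Take $n=1$ and $\ddot q=\tau$, with a velocity range of width $W$.
The velocity limits force $|\tau_0|\le W/h_0$.
A joint with initial velocity $v>0$ therefore advances by at least $v^2h_0/(2W)$, and crosses any position limit that is closer.
\end{remark}

\section{LIMITS OF ACCURACY}\label{sec:limits}

Fix a robot, an initial state in $\X$, a number $A>0$ and a constant period $h$.
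Let $\mathcal R$ be the set of infinitely differentiable $q_d$ with
\[
\|\ddot q_d(t)\|\le A,\qquad \|x_d(t)-(q_0,0)\|\le\varrho/2\qquad(t\ge0).
\]
A \emph{policy} is any map that assigns to each $q_d\in\mathcal R$ a sequence of held torques that keeps $x$ in $\overline{\X}$.
It is \emph{causal} if, for $k\ge1$, the torques $\tau_0,\dots,\tau_k$ depend only on the restriction of $q_d$ to $[0,t_k]$.
Every deterministic sampled controller that respects the limits defines a policy, even if it uses the exact model, disturbance and state.
The worst-case ultimate errors of a policy are
\[
E_0=\sup_{q_d\in\mathcal R}\limsup_{t\to\infty}\|q-q_d\|,\qquad
E_1=\sup_{q_d\in\mathcal R}\limsup_{t\to\infty}\|\dot q-\dot q_d\|.
\]

\begin{theorem}\label{thm:lb}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $h$ be sufficiently small in terms of the data.

(a) Every policy satisfies $E_0\ge\frac18Ah^2-ch^3$ and $E_1\ge\frac12Ah-ch^2$.

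(b) Every causal policy satisfies $E_0\ge Ah^2-ch^3$ and $E_1\ge2Ah-c(h^2+E_0)$.
\end{theorem}

For small $h$, Theorem~\ref{thm:sd}(a) applies to all of $\mathcal R$.
Hence, for every robot satisfying Assumption~\ref{as:2} and every initial state in $\X$,
\[
\lim_{h\to0}\ \inf_{\text{causal policies}}\frac{E_0}{Ah^2}=1,\qquad
\lim_{h\to0}\ \inf_{\text{all policies}}\frac{E_0}{Ah^2}=\frac18 .
\]
The controller of Theorem~\ref{thm:sd} attains both limits.
In particular, a preview longer than $3h/2$ brings no gain to leading order.
The same controller attains the best velocity constant: among all policies when it has preview, and among causal policies with $E_0=o(h)$ when it does not.
Part (a) also shows that convergence to every desired trajectory is impossible at a small fixed period.

\section{CONCLUSIONS}\label{sec:concl}

Under Assumptions~\ref{as:1}--\ref{as:3}, an unknown manipulator can be kept within its position and velocity limits using only fast and accurate position samples.
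For desired trajectories with a clearance of at least $(2A+1)h$, the resulting error bounds match, to leading order, the worst-case lower bounds for fully informed controllers.
The results are theoretical, and we report no simulations.
We have not optimized $h_*$, the transient or the torque bound.
Prescribed torque limits, and the sharp position accuracy for trajectories that run along a velocity limit, are not treated here.

\section*{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:gov}}

Differentiating \eqref{eq:gov} gives $\dot\theta=-\alpha(1-\beta)\theta$.
Together with $\alpha\le\omega$ and $\theta_*\le2\varepsilon/\mu$, this proves the claims on $\theta$.
It also gives
\[
x_r=(1-\theta)x_d+\theta\,(b,w),\qquad w=\beta w_*+(1-\beta)\,\alpha(q_d-b).
\]
Since $\theta_*(1+\mu/(2\varepsilon))=1$, we obtain $x_r(t_*)=x_*$.

The point $(b_*,w_*)$ is within $\mu/2$ of $x_*$, so its clearance is at least $\mu/2$.
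As $\|b-b_*\|\le\mu/4$, the point $b$ lies in $\mathcal Q_q$ at distance at least $\mu/4$ from its boundary.
Consequently $\|\alpha(q_d-b)\|\le\varrho/2$.
Thus $w$ is a convex combination of two points of $\mathcal Q_{\dot q}$ whose distances from the boundary are at least $\mu/2$ and $\varrho/2$.
It follows that $\clr(b,w)\ge\nu$.
Concavity gives the bound on $\clr(x_r)$, and boundedness of $\X$ gives $\|x_r-x_d\|\le c\theta$.

Finally, $\omega\le c$, so $\|\dot w\|\le c$.
The bound on $\ddot r=(1-\theta)\ddot q_d+\dot\theta(w-\dot q_d)+\theta\dot w$ follows. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:ct}}

On the relatively open set of $(t,x)$ where $x\in\X$ and $\|\xi\|<1$, the closed loop is continuous in $t$ and locally Lipschitz in $x$.
Since $\xi(0)=0$, it has a unique maximal solution in this set.

Put $\tilde q=q-r$.
Then $\dot{\tilde q}=-2\alpha\tilde q+\rho\xi$ and $\tilde q(0)=0$.
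Lemma~\ref{lem:gov} gives $\rho(s)\le e^{\alpha(t-s)}\rho(t)$ for $s\le t$, so
\[
\|\tilde q(t)\|\le\int_0^te^{-2\alpha(t-s)}\rho(s)\,ds\le\frac{\rho(t)}{\alpha},\qquad \|\dot{\tilde q}(t)\|\le3\rho(t).
\]
Therefore $\|x-x_r\|\le\nu\theta/2$ and $\clr(x)\ge\nu\theta/2$.

Next,
\[
\rho\dot\xi=B\tau+\bigl(f-\ddot r+2\alpha\dot{\tilde q}-\dot\rho\,\xi\bigr),
\]
and the bracket has norm at most a constant $c_1$ that depends only on the data.
As $B\succeq I_n/L$,
\[
\frac{\rho}{2}\frac{d}{dt}\|\xi\|^2\le\|\xi\|\bigl(c_1-\|\tau\|/L\bigr).
\]
The norm $\|\tau\|$ is a strictly increasing function of $\|\xi\|$ and starts at zero.
Hence $\|\tau\|\le Lc_1$, and $\|\xi\|$ stays below a constant smaller than $1$.
On bounded time intervals the solution thus remains in a compact subset of its domain, so it is global.
Lastly, $\|x-x_d\|\le c\theta\le c\,\varepsilon e^{-\alpha t}$. \hfill$\blacksquare$

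\subsection{Proof of Lemma~\ref{lem:spline}}

The map $r\mapsto p$ is linear and reproduces affine functions.
This settles the case $R=0$.
Otherwise, subtract the tangent of $r$ at $t_k$, shift the index $k$ to $0$, and rescale, so that the interval is $[0,1]$, $r(0)=\dot r(0)=0$ and $\|\ddot r\|\le1$.

Consecutive periods have ratio $1+O(h_k)$.
The rescaled times $s_{-2},s_{-1},s_0,m_{-1},m_0,m_1$ therefore differ by $O(h_k)$ from their values on the integer grid.
Since $r$ and $\dot r$ are Lipschitz on the rescaled window, moving these times to those values changes $p$, $\dot p$ and $\ddot p$ by $O(h_k)$.
It suffices to treat the integer grid, where
\[
p(t)=\tfrac12(1-t)^2g_{-1}+(\tfrac12+t-t^2)g_0+\tfrac12t^2g_1,\qquad \dot p(t)=(1-t)v_0+tv_1 .
\]
The points $g_i$ are bounded, and hence so is $\ddot p$.

\emph{Without preview.}
Taylor's formula gives
\[
g_1=0,\qquad g_0=\int_{-1}^0(s-\tfrac12)\ddot r(s)\,ds,\qquad g_{-1}=\int_{-2}^0(s+\tfrac12)\ddot r(s)\,ds .
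\]
Thus $r(t)-p(t)=\int_{-2}^tJ(s)\ddot r(s)\,ds$, where
\[
J(s)=\begin{cases}
-\tfrac12(1-t)^2(s+\tfrac12), & -2\le s<-1,\\
t-\tfrac34t^2-s(1-\tfrac12t^2), & -1\le s<0,\\
t-s, & 0\le s\le t.
\end{cases}
\]
The three pieces are nonnegative.
Their integrals are $\frac12(1-t)^2$, $\frac12+t-t^2$ and $\frac12t^2$, which sum to $1$.
Hence $\|p-r\|\le1$.
The formulas for $g_i$ also give $\|v_0\|=\|g_0-g_{-1}\|\le2$ and $\|v_1\|=\|g_0\|\le1$.
As $\|\dot r(t)\|\le t$, we get $\|\dot p-\dot r\|\le2(1-t)+t+t=2$.

\emph{With preview.}
Here $g_i=r(i+\frac12)$.
The three weights in $p(t)$ form a probability distribution on $\{-\frac12,\frac12,\frac32\}$ with mean $t$ and variance $\frac14$.
Taylor's formula at $t$ gives $\|p-r\|\le\frac18$.
Moreover, for $t\le\frac12$,
\[
\|\dot p-\dot r\|\le(1-t)\int_{-1/2}^{1/2}|s-t|\,ds+t\int_{1/2}^{3/2}|s-t|\,ds=(1-t)(t+\tfrac12)^2\le\tfrac12 .
\]
The case $t\ge\frac12$ is symmetric. \hfill$\blacksquare$

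\subsection{Proof of Theorem~\ref{thm:sd}}

We prove (a) in Steps 1--5 and deduce (b) in Step 6.
Write $B_i=B(q(t_i))$ and $f_i=f(t_i,x(t_i))$.
Let $\bar a$ be the bound on all $\|a_k\|$ that Lemmas~\ref{lem:gov} and~\ref{lem:spline} give when $\mu\ge\mu_0/2$, and fix
\[
\bar\tau=L(\bar a+L)+1 .
\]
This number depends only on the data.
We prove the following statement by induction on $k\ge K$.
\begin{quote}
$(H_k)$: The torques $\tau_i$, $i<k$, are well defined, $\|\tau_i\|\le\bar\tau$, and $x\in\X$ on $[0,t_k]$.
\end{quote}
The constants below may depend on $\bar\tau$ but not on $k$.
The same is true of the finitely many smallness conditions imposed on $h_0$.

\emph{Step 1: start-up.}
For $2\le k<K$, the matrix $S_k$ has rank less than $n$, so $\phi_k=\pm\eta_2\ell_k$ lies in its kernel.
These $n$ vectors are thus orthogonal, and the first epoch ends at $t_K$ with $S_K=\eta_2^2I_n$.
The torques so far have norm at most $n\eta_2\le1$.
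By Assumption~\ref{as:2}, the state moves by $O(h_0)$ on $[0,t_K]$, and so stays in $\X$.
This proves $(H_K)$.

From now on, assume $(H_k)$.

\emph{Step 2: epochs are short.}
Consider an epoch that starts at $j$, of which $N$ steps have been executed before $t_k$.
At each such step $i$, the least eigenvalue of $S_i$ is smaller than $\eta_j^2$.
Hence
\[
\frac{\det(\eta_j^2I_n+S_i+\phi_i\phi_i^\top)}{\det(\eta_j^2I_n+S_i)}
=1+\phi_i^\top(\eta_j^2I_n+S_i)^{-1}\phi_i
\ge1+\frac{(\ell_i^\top\phi_i)^2}{2\eta_j^2}\ge\frac32 .
\]
This use of the determinant is standard in least squares theory \cite{lai}.
Since $\|\phi_i\|\le2\bar\tau$, we obtain $(3/2)^N\le(1+4N\bar\tau^2/\eta_j^2)^n$, and therefore
\begin{equation}\label{eq:N}
N\le c\log(1/h_j).
\end{equation}
In particular, these steps take a time $O(h_j\log(1/h_j))$, during which the period stays above $3h_j/4$.

\emph{Step 3: the estimates are accurate.}
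On $[0,t_k]$, both $\dot q$ and $\ddot q$ are $O(1)$.
So $B$ and $f$ are $c$-Lipschitz in time along the motion.
Without noise, $z_i$ is a weighted mean of $\ddot q$ on $[t_{i-2},t_i]$, and the weights of the two intervals are proportional to their lengths.
These weights are $\frac12+O(h_i)$, and the noise adds $O(h_i^\gamma)$.
Using also Taylor's formula for $u_i$, we get, for $2\le i\le k$,
\begin{equation}\label{eq:zu}
\begin{aligned}
z_i&=\tfrac12B_i(\tau_{i-1}+\tau_{i-2})+f_i+O(h_i^\gamma),\\
u_i&=\dot q(t_i)-\tfrac12h_{i-1}(B_i\tau_{i-1}+f_i)+O(h_i^{1+\gamma}).
\end{aligned}
\end{equation}

Let $K\le i\le k$.
The matrix $\hat B$ used at step $i$ comes from the epoch preceding that of $i$.
Let this earlier epoch start at $j$ and have $N$ steps.
Applying Step 2 to both epochs gives $i-j\le c\log(1/h_j)$ and $h_i\ge h_j/2$.
In particular, the perturbation in \eqref{eq:probe} at step $i$ is $O(\eta_i)$.
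By \eqref{eq:zu}, every step $l$ of the earlier epoch satisfies
\[
2(z_{l+1}-z_l)-B_i\phi_l=O\bigl(h_j^\gamma\log(1/h_j)\bigr).
\]
Let $\Gamma$ have these residuals as columns, and let $\Phi$ have the columns $\phi_l$.
Then \eqref{eq:ls} gives $\hat B-B_i=\Gamma\Phi^\top(\Phi\Phi^\top)^{-1}$.
The stopping rule gives $\|\Phi^\top(\Phi\Phi^\top)^{-1}\|\le1/\eta_j$.
With \eqref{eq:N}, we conclude that
\[
\|\hat B-B_i\|\le c\,h_j^{2\gamma/3}\log^{3/2}(1/h_j)=O(\eta_i).
\]
As $\|B_i^{-1}\|\le L$, the matrix $\hat B$ is invertible.
From \eqref{eq:obs} and \eqref{eq:zu},
\begin{equation}\label{eq:est}
\hat B^{-1}=B_i^{-1}+O(\eta_i),\qquad \hat f_i=f_i+O(\eta_i),\qquad \hat v_i=\dot q(t_i)+O(\eta_ih_i).
\end{equation}
For $i=K$, this yields $\|x_*-x(0)\|=O(h_0)$.
Hence $\mu\ge\mu_0/2$, the governor is well defined, and $\|a_i\|\le\bar a$ for all $i\ge K$.

\emph{Step 4: the robot follows the spline.}
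Define
\[
Z_i=(Z_i^1,Z_i^2)=\Bigl(\frac{q(t_i)-p(t_i)}{h_i^2},\ \frac{\dot q(t_i)-v_i}{h_i}\Bigr).
\]
The points $g_{K-1}$ and $g_K$ use only the affine part of $r$.
So $p(t_K)=y_K$ and $v_K=\hat v_K$, which gives $Z_K=O(\eta_K)$.

Let $K\le i<k$.
Since $\|\tau_i\|\le\bar\tau$, Step 3 gives $\ddot q=\hat B\tau_i^\circ+\hat f_i+O(\eta_i)$ on $(t_i,t_{i+1})$.
By \eqref{eq:noise}, \eqref{eq:nom} and \eqref{eq:est}, it follows that
\[
\ddot q-\ddot p=-Z_i^1-\tfrac32Z_i^2+O(\eta_i)
\]
on this interval.
Integrating twice,
\[
Z_{i+1}=D_i\bigl(FZ_i+O(\eta_i)\bigr),\qquad
F=\begin{pmatrix}\frac12I_n&\frac14I_n\\[2pt]-I_n&-\frac12I_n\end{pmatrix},
\]
where the diagonal matrix $D_i=I_{2n}+O(h_i)$ accounts for the change of period.
As $F^2=0$, two consecutive steps give $\|Z_{i+2}\|\le c(h_i\|Z_i\|+\eta_i)$ whenever $i+2\le k$.
We have $Z_K=O(\eta_K)$, and also $Z_{K+1}=O(\eta_K)$ if $k>K$.
For small $h_0$, the two-step inequality first gives $\|Z_i\|\le1$ for $K\le i\le k$, and then
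\begin{equation}\label{eq:Z}
Z_i=O(\eta_i)\qquad(K\le i\le k).
\end{equation}

\emph{Step 5: the next interval.}
By \eqref{eq:probe}, \eqref{eq:nom}, \eqref{eq:est} and \eqref{eq:Z},
\[
\tau_k=B_k^{-1}(a_k-f_k)+O(\eta_k),
\]
so $\|\tau_k\|\le\bar\tau$.
On $[t_k,t_{k+1}]$, up to a possible first exit from $\X$, we thus have $\ddot q-a_k=O(\eta_k)$.
With \eqref{eq:Z}, this gives $q-p=O(\eta_kh_k^2)$ and $\dot q-\dot p=O(\eta_kh_k)$.

If $k=K$, the state is still within $O(h_0)$ of $x(0)$, and there is no exit.
Let $k>K$, so that $t\ge t_*$.
Recall that $\ddot r=0$ before $t_*$ and $|\dot\theta|\le\alpha\theta$ after it.
By Lemma~\ref{lem:gov}, we may apply Lemma~\ref{lem:spline} with $R=A+c\theta(t)$.
This gives
\begin{equation}\label{eq:qr}
\|q-r\|\le(\kappa_0A+c\eta_k+c\theta)h_k^2,\qquad
\|\dot q-\dot r\|\le(\kappa_1A+c\eta_k+c\theta)h_k .
\end{equation}
Since $\kappa_0h_k\le\kappa_1\le2$ and $h(t)=(1+O(h_k))h_k$, Lemma~\ref{lem:gov} yields
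\begin{align*}
\clr(x)&\ge(1-\theta)(2A+1)h(t)+\nu\theta-(2A+c\eta_k+c\theta)h_k\\
&\ge(1-c\eta_k)h_k+(\nu-ch_k)\theta\ \ge\ h_k/2 .
\end{align*}
Here we used $\nu\ge\min(\mu_0/8,\varrho/2)$.
So there is no exit, and $(H_{k+1})$ holds.

As $t_k\to\infty$, the limits and the torque bound hold at all times.
For $t\ge t_*$, the error bounds follow from \eqref{eq:qr} and Lemma~\ref{lem:gov}, because $\varepsilon\le\Delta+ch_0$ and $t_*=O(h_0)$.
For $t\le t_*$, they follow from $\|x-x_d\|\le\Delta+ch_0$.
This proves (a).

\emph{Step 6: desired trajectories without clearance.}
Take $\sigma h_0\le1$.
The state associated with $q_d^\sigma$ is
\[
x_d^\sigma=(1-\sigma h)x_d+\sigma h\,\bigl(q_0,\lambda(q_d-q_0)\bigr).
\]
The last pair has clearance at least $\varrho/2$, because $\lambda\le\alpha$.
By concavity, $\clr(x_d^\sigma)\ge(2A+3)h$.
Moreover, $\|\ddot q_d^\sigma\|\le A+ch_0\le A+1$ and $\|x_d^\sigma-x_d\|\le ch$.
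Apply (a) to $q_d^\sigma$ with $A+1$ in place of $A$, and use $h_0e^{-\alpha t}\le h(t)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lb}}

We use two known devices: alternating parabolic arcs, as in \cite{haimovich}, and repeated branching between signals that a causal controller cannot distinguish, as in \cite{seeber,zapf}.
We combine them with a constraint that held torques impose on the motion of any robot.

All desired trajectories below differ from $q_0$ only in the first coordinate.
Let $Q$ and $Q_d$ be the first coordinates of $q-q_0$ and $q_d-q_0$.

\emph{Step 1: regular intervals.}
Call $[t_k,t_{k+1}]$ \emph{regular} if $\|q-q_d\|\le Ah^2$ throughout it, or if $\|\dot q-\dot q_d\|\le2Ah$ throughout it.
On a regular interval, a weighted mean of $\ddot q$ is $O(1)$.
In the first case, this follows from the second difference of $q$ at $t_k,m_k,t_{k+1}$.
In the second case, it follows from the increment of $\dot q$.

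Since $x\in\overline{\X}$, we have $\ddot q=B(q(t_k))\tau_k+O(1+h\|\tau_k\|)$ on the interval.
Hence $\|\tau_k\|\le c(1+h\|\tau_k\|)$, and $\tau_k=O(1)$ for small $h$.
Then $\ddot q$ is bounded and $c$-Lipschitz inside the interval, so
\begin{align}
Q(t_{k+1})-Q(t_k)&=\tfrac h2\bigl(\dot Q(t_k)+\dot Q(t_{k+1})\bigr)+O(h^3),\label{eq:trap}\\
\dot Q(m_k)&=\tfrac12\bigl(\dot Q(t_k)+\dot Q(t_{k+1})\bigr)+O(h^2).\label{eq:mid}
\end{align}
With $P_k=Q(t_k)-\frac h2\dot Q(t_k)$, equation \eqref{eq:trap} becomes $Q(t_k)=\frac12(P_k+P_{k+1})+O(h^3)$.
The alternating sums of this identity and of \eqref{eq:mid} telescope, and $P_k$ and $\dot Q$ are bounded.
Thus, over any $N\ge h^{-3}$ consecutive regular intervals,
\begin{equation}\label{eq:alt}
\frac1N\sum_k(-1)^kQ(t_k)=O(h^3),\qquad \frac1N\sum_k(-1)^k\dot Q(m_k)=O(h^2).
\end{equation}

\emph{Step 2: proof of (a).}
Consider the periodic function
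\[
Q_d(t)=(-1)^k\frac A2\Bigl(\frac{h^2}4-(t-kh)^2\Bigr),\qquad |t-kh|\le h/2,\quad k\in\mathbb Z .
\]
It has $Q_d(t_k)=(-1)^kAh^2/8$ and $\dot Q_d(m_k)=(-1)^{k+1}Ah/2$.
Mollify it so that $Q_d$ and $\dot Q_d$ change by at most $h^3$.
The resulting trajectory belongs to $\mathcal R$.

If $E_0\ge Ah^2$, the first claim is trivial.
Otherwise, all sufficiently late intervals are regular.
By \eqref{eq:alt}, every late block of $N\ge h^{-3}$ intervals then contains a $t_k$ with $|Q-Q_d|\ge Ah^2/8-ch^3$.
Likewise, if $E_1<2Ah$, all late intervals are regular, and every late block contains an $m_k$ with $|\dot Q-\dot Q_d|\ge Ah/2-ch^2$.

\emph{Step 3: the position bound in (b).}
Put $A'=A-h>0$.
Choose a smooth function $\chi$ supported in $(0,1)$ and symmetric about $\frac12$, with integral $1$ and $0\le\chi\le A/A'$.
A \emph{pulse} of amplitude $w_k\in[-1,1]$ on the $k$th interval is the acceleration
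\[
\ddot Q_d(t)=A'w_k\,\chi\bigl((t-t_k)/h\bigr).
\]
In the units $A'h^2$ and $A'h$, it maps the values of $(Q_d,\dot Q_d)$ at consecutive sampling instants by
\[
(a,b)\mapsto(a+b+w_k/2,\ b+w_k).
\]
The amplitudes $w_k=(-1)^k$ generate a periodic motion, the \emph{zigzag}, with state $(-1)^{k+1}(0,\frac12)$ at $t_k$.
If we reverse the sign of $w_{j-1}$, the state at $t_j$ becomes $(-1)^j(1,\frac32)$.
The four amplitudes $(-1)^j(-1,-1,-1,1)$ then return it to the zigzag at $t_{j+4}$.
Call these five pulses the \emph{detour at $j$}.
A zigzag with non-overlapping detours stays within $O(h)$ of rest, and so belongs to $\mathcal R$.

We construct one desired trajectory in rounds.
Suppose that it is fixed up to $t_i$, $i\ge1$, where it is on the zigzag.
Continue it tentatively along the zigzag, and consider the response on the intervals $i+1,\dots,i+N$, with $N\ge h^{-3}$.
\begin{itemize}
\item If one of them is not regular, the position error exceeds $Ah^2$ there. Keep the continuation up to the end of that interval.
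\item Otherwise, \eqref{eq:alt} gives $j\in\{i+1,\dots,i+N\}$ with $(-1)^jQ(t_j)\le ch^3$. Keep the continuation up to $t_{j-1}$, and append the detour at $j$. By causality, $Q(t_j)$ is unchanged. The error at $t_j$ is now at least $A'h^2-ch^3$.
\end{itemize}
Later rounds do not change earlier errors, again by causality.
Infinitely many rounds give a trajectory in $\mathcal R$ with $\limsup\|q-q_d\|\ge Ah^2-ch^3$.

\emph{Step 4: the velocity bound in (b).}
Fix $T>0$, depending only on $A$ and $\varrho$, with $\max(AT,AT^2)\le\varrho/2$.
Now let $N=\lfloor T/h\rfloor$.
A \emph{sweep of size $l$}, $1\le l\le N$, consists of $l$ pulses $+1$, then $2l$ pulses $-1$, then $l$ pulses $+1$.
It starts and ends at rest at $q_0$.
Its speed is at most $AT$ and its excursion is at most $AT^2$.
Hence every concatenation of sweeps and rests belongs to $\mathcal R$.

Fix $E>E_0$.
In each round, tentatively append a sweep of size $N$ followed by rest, and number its sampling instants from $0$.
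If the position error exceeds $E$, or the velocity error exceeds $2Ah$, during its first $N$ intervals, keep this sweep.

Otherwise, these intervals are regular.
The function $Q_d$ satisfies \eqref{eq:trap} with no remainder.
Summing \eqref{eq:trap} for $Q-Q_d$ between the instants $2$ and $N$, we find $l\in\{2,\dots,N\}$ such that, at the instant $l$,
\[
\dot Q-\dot Q_d\ge-\frac{2E+cNh^3}{(N-2)h}\ge-c(E+h^2).
\]
In this case, use a sweep of size $l-1$ instead.
The two sweeps agree up to the instant $l-1$, so $\dot Q$ at the instant $l$ is unchanged.
However, $\dot Q_d$ is lower there by $2A'h$.
The velocity error is therefore at least $2Ah-c(E+h^2)$.

Infinitely many rounds again give a single trajectory in $\mathcal R$.
Since $E>E_0$, its position error exceeds $E$ in only finitely many rounds.
Every other round contains a velocity error of at least $2Ah-c(E+h^2)$.
Letting $E$ decrease to $E_0$ completes the proof. \hfill$\blacksquare$

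\end{document}
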